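\documentclass[a4paper,leqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,bbm}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\Kr}[1]{\overline{\mathcal{K}(#1)}}
\newcommand{\dw}{\widehat{d}_w}
\newcommand{\wto}{\xrightarrow{\widehat{d}_w}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\mind}{min\,ind}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

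\numberwithin{equation}{section}

\begin{document}

\title[Limits of Krylov subspaces]{Classification of the limits of Krylov subspaces\\ in the weak gap metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a bounded operator $A$ and a datum $g$ on a separable Hilbert space, we determine all the limits, in the weak gap metric, of the Krylov subspaces of norm perturbations of the pair $(A,g)$. A closed subspace is such a limit if and only if it is $A$-invariant, contains $g$, and satisfies one Fredholm index condition and one polynomial hull condition. The limits that are not subspaces are classified too, and we obtain a necessary and sufficient condition for the Krylov subspace to be stable under all small perturbations. In the second part, $A$ is a fixed unbounded self-adjoint operator and $g$ is not smooth, so that it has no Krylov subspace. We approximate $g$ by smooth vectors from the reducing subspace that it generates. The subspaces arising as limits of their Krylov subspaces are precisely that reducing subspace and the members of the chain of de~Branges spaces of the spectral measure of $g$. If the regularised problems are Krylov solvable, the limit is always the reducing subspace.
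\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many iterative schemes for a linear equation $Af=g$ use the operator $A$ only through its repeated action on the datum $g$. Their approximants then belong to the spaces
\[
 \cK_N(A,g)\;:=\;\mathrm{span}\{g,Ag,\dots,A^{N-1}g\}\,,\qquad \cK(A,g)\;:=\;\bigcup_{N\in\mathbb{N}}\cK_N(A,g)\,,
\]
the latter being the `\emph{Krylov subspace}' of the problem. On an infinite-dimensional Hilbert space, the closure $\Kr{A,g}$ is the set of all vectors that such schemes can hope to reach, and the problem is called `\emph{Krylov solvable}' when this set contains a solution \cite{CMN}. If $A$ is unbounded, the definition requires $g$ to be `\emph{smooth}', that is, to lie in the intersection $C^\infty(A)$ of the domains of all powers of $A$ \cite{CM-unbdd}.

Neither $A$ nor $g$ is known exactly in practice, and one would like to know how $\Kr{A,g}$ reacts when they are perturbed. This study was begun by Caruso and Michelangeli \cite{CM}. They observed that the usual gap between subspaces is too rigid for the purpose, and replaced it with the `\emph{weak gap metric}' $\dw$, the Hausdorff distance between unit balls in the weak topology. The first and the last of the four groups of questions in \cite[Sect.~2]{CM} concern the subspaces themselves.
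\begin{itemize}
 \item[(Q1)] If $A$ is bounded, $A_n\to A$, and $g_n\to g$, what becomes of $\Kr{A_n,g_n}$, and when does it tend to $\Kr{A,g}$?
 \item[(Q2)] If $A$ is unbounded and a rough datum $g$ is approximated by smooth data $g_n$, do the spaces $\Kr{A,g_n}$ have a limit, independent of the approximation, that can replace the missing Krylov subspace of $g$?
\end{itemize}

The following facts are known.
\begin{itemize}
 \item[(I)] For a fixed bounded $A$ and $g_n\to g$, every limit of $\Kr{A,g_n}$ contains $\Kr{A,g}$, and there is convergence to $\Kr{A,g}$ if all the $g_n$ belong to it \cite[Lemma 7.3 and Prop.~7.6]{CM}.
 \item[(II)] A $\dw$-limit of unit balls of subspaces need not be the unit ball of a subspace \cite[Lemma 6.2]{CM}.
 \item[(III)] For a self-adjoint $A$, Caruso \cite{Caruso} related $\Kr{A,g}$ to the Hamburger moment problem, and exhibited approximations of $g$ whose Krylov subspaces tend to a copy of an $L^2$-space.
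\end{itemize}
The survey \cite[Sect.~2.4]{CM-survey} gives an account of the subject, which it regards as being at an early stage.

In this work we answer (Q1) for every bounded operator and every datum on a separable Hilbert space. Theorem \ref{thm:main} lists all the possible limits, including those of type (II), and Theorem \ref{thm:cont} characterises the pairs $(A,g)$ for which the limit is always $\Kr{A,g}$. We then answer (Q2) for self-adjoint operators, when the $g_n$ are taken in the reducing subspace generated by $g$ (Theorem \ref{thm:chain}). The limit does depend on the approximation, but in a very constrained way: the subspaces that occur form a totally ordered family, given by the de~Branges spaces of the spectral measure of $g$. This family is the counterpart, for a rough datum, of the flag $\cK_1\subset\cK_2\subset\cdots$.

The closest earlier result in operator theory is Herrero's description of the norm closure of the set of cyclic operators \cite{Herrero}. It also combines an index condition with a simple connectivity condition, but it prescribes neither the vector nor a limit subspace. Limits of invariant subspaces, with no cyclicity constraint, were studied in \cite{Halmos,Hadwin,CH,BHY}. In particular, the necessity of our index condition is a variant of \cite[Lemma 13]{BHY}.

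The difficult half of Theorem \ref{thm:main} is the construction of the perturbations. It relies on Voiculescu's theorem \cite{Voiculescu} and on the Similarity Orbit Theorem \cite{AFHV}, which we use with a normal summand as in \cite{BHY} and with models in the style of \cite{AM}. These theorems deal with single operators. The main point of our argument is that the pair $(A,g)$ can be encoded into one operator in such a way that \emph{every} small perturbation of that operator can be decoded into a small perturbation of the pair. Theorem \ref{thm:chain} relies on de~Branges' ordering theorem \cite{dB}. The continuous dependence of chains of de~Branges spaces on their measures is a known principle (see \cite{ELW}). What we add is that the \emph{full} Krylov subspaces of smooth vectors can be steered to any member of the chain.

The results are stated in Section \ref{sec:results}. Sections \ref{sec:tools}--\ref{sec:cont} treat the bounded case, Section \ref{sec:unbdd} the unbounded one, and Section \ref{sec:concl} collects some final remarks.

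\medskip

\textbf{Notation.} $\cH$ is a separable, infinite-dimensional, complex Hilbert space, with scalar product linear in the second entry. $\mathcal{B}(\cH)$ is the algebra of bounded operators, and $|x\rangle\langle y|$ is the map $u\mapsto\langle y,u\rangle x$. For vectors and operators, $\to$ means norm convergence unless stated otherwise. $P_M$ is the orthogonal projection onto a closed subspace $M$, and $\BB_M$ is the closed unit ball of $M$. For a compact $C\subset\C$, the polynomial hull $\widehat{C}$ is the union of $C$ and the bounded components of $\C\setminus C$. For an entire function $F$ we set
\[
 F^\#(z):=\overline{F(\bar z)}\,,\qquad (\Delta_wF)(z):=\frac{F(z)-F(w)}{z-w}\,.
\]

\section{Krylov limits: setting and main results}\label{sec:results}

Fix a dense sequence $(\xi_j)_j$ in $\BB_\cH$ and set $\|x\|_w:=\sum_j2^{-j}|\langle\xi_j,x\rangle|$. This norm induces the weak topology on $\BB_\cH$. The associated Hausdorff distance $\dw$ makes the non-empty weakly closed subsets of $\BB_\cH$ a compact metric space \cite[Theorem 5.1]{CM}. For closed subspaces, $M_n\wto M$ means $\dw(\BB_{M_n},\BB_M)\to0$.

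\subsection{Bounded operators}

Let $A\in\mathcal{B}(\cH)$ and $g\in\cH$. Consider the open set
\[
 \Phi(A)\;:=\;\{\lambda\in\C\,|\,A-\lambda\textrm{ has closed range and finite-dimensional kernel}\}\,,
\]
whose complement is the left essential spectrum $\sigma_{le}(A)$, a non-empty compact set. For a closed $A$-invariant subspace $M$ containing $g$, define
\begin{equation}\label{eq:pencil}
 L^M_\lambda:M\oplus\C\to M\,,\qquad L^M_\lambda(x,c)\;:=\;(A-\lambda)x+cg\,,
\end{equation}
and write $L_\lambda:=L^{\cH}_\lambda$. For $\lambda\in\Phi(A)$ this operator has closed range, finite-dimensional kernel, and index $\ind(A|_M-\lambda)+1$. Set
\[
 \Omega_M\;:=\;\{\lambda\in\Phi(A)\,|\,L_\lambda^M\textrm{ is injective}\}\,,\qquad
 \widehat{\Omega}_M\;:=\bigcup_{C\subset\Omega_M\ \mathrm{compact}}\widehat{C}\,.
\]
Thus, $\widehat{\Omega}_M$ is $\Omega_M$ with its holes filled in. We call a closed $A$-invariant subspace $M\ni g$ `\emph{admissible}' for $(A,g)$ if
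\begin{itemize}
 \item[(A1)] $\ind(A|_M-\lambda)\geqslant-1$ for all $\lambda\in\Phi(A)$;
 \item[(A2)] $L^M_\lambda$ is invertible for all $\lambda\in\widehat{\Omega}_M$.
\end{itemize}

One more notion is needed for the limits that are not subspaces. Let $\mathfrak{A}$ be the $C^*$-algebra generated by $A$, $\id$, and the compact operators. An `\emph{essential image}' of $A$ is an operator $A'=\pi(A)$, where $\pi$ is a unital $*$-representation of $\mathfrak{A}$ that vanishes on the compact operators and acts on a separable Hilbert space $\cH'$, possibly $\{0\}$.

\begin{theorem}\label{thm:main}
Let $A\in\mathcal{B}(\cH)$ and $g\in\cH$.
\begin{itemize}
 \item[(i)] A closed subspace $M$ satisfies $\Kr{A_n,g_n}\wto M$ for some sequences $A_n\to A$ and $g_n\to g$ if and only if $M$ is admissible for $(A,g)$.
 \item[(ii)] A non-empty weakly closed subset of $\BB_\cH$ is the $\dw$-limit of the unit balls of $\Kr{A_n,g_n}$, for some $A_n\to A$ and $g_n\to g$, if and only if it is the orthogonal projection onto $\cH$ of the unit ball of a subspace admissible for $(A\oplus A',g\oplus0)$, for some essential image $A'$ of $A$.
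\end{itemize}
\end{theorem}

When $g\neq0$ one may always take $g_n=g$. It suffices to rescale $g_n$ and to conjugate by unitaries tending to $\id$.

The smallest admissible subspace is $\Kr{A,g}$. The union of all of them also has an explicit description. Notice that $\Omega_\cH$ is the set where $L_\lambda$ is bounded below. We define the `\emph{Krylov envelope}' $\cK^+(A,g)$ as the set of those $x\in\cH$ that can be written as
\begin{equation}\label{eq:envelope}
 x\;=\;(A-\lambda)\,y(\lambda)+\varphi(\lambda)\,g\qquad\forall\lambda\in\widehat{\Omega}_\cH
\end{equation}
with holomorphic $y:\widehat{\Omega}_\cH\to\cH$ and $\varphi:\widehat{\Omega}_\cH\to\C$. It equals $\cH$ if $\Omega_\cH=\emptyset$.

\begin{theorem}\label{thm:cont}
Let $A\in\mathcal{B}(\cH)$ and $g\in\cH$.
\begin{itemize}
 \item[(i)] $\cK^+(A,g)$ is a closed subspace, and it is the union of all the subspaces admissible for $(A,g)$.
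 \item[(ii)] One has $\Kr{A_n,g_n}\wto\Kr{A,g}$ for all sequences $A_n\to A$ and $g_n\to g$ if and only if $\Kr{A,g}=\cK^+(A,g)$.
\end{itemize}
\end{theorem}

\subsection{Unbounded operators}

Here the operator is fixed and only the datum varies. With no further assumption, the Krylov subspaces of the approximants may collapse.

\begin{proposition}\label{prop:collapse}
Let $A$ be closed, densely defined, and unbounded, with non-empty resolvent set. For every $g\neq0$ there are $g_n\in C^\infty(A)$ with $g_n\to g$ and $\Kr{A,g_n}\wto\C g$.
\end{proposition}

Let now $A$ be self-adjoint, let $g\neq 0$, and let $\mu$ be the scalar spectral measure of $g$. The reducing subspace generated by $g$ is $\cR(g):=\{\phi(A)g\,|\,\phi\in L^2(\mu)\}$, and it is the closed span of the vectors $(A-w)^{-1}g$, $w\notin\mathbb{R}$. Denote by $\mathfrak{C}(\mu)$ the family of linear spaces $\sB$ of entire functions such that
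\begin{itemize}
 \item the $L^2(\mu)$-norm makes $\sB$ a Hilbert space with continuous point evaluations;
 \item $1\in\sB$, and $F\in\sB$ implies $F^\#\in\sB$ and $\Delta_wF\in\sB$ for all $w\notin\mathbb{R}$.
\end{itemize}
These are the de~Branges spaces that contain the constants and are isometrically contained in $L^2(\mu)$ \cite[Theorem 23]{dB}. Their structure functions $E$ are of bounded type in the upper half-plane and have no real zeros, because $1/E$ lies in the Hardy space. Hence, by de~Branges' ordering theorem \cite[Theorem 35]{dB},
\begin{equation}\label{eq:ordering}
 \mathfrak{C}(\mu)\textrm{ is totally ordered by inclusion.}
\end{equation}
Each $\sB\in\mathfrak{C}(\mu)$ determines the closed subspace $\sB_g:=\{F(A)g\,|\,F\in\sB\}$. We call
\[
 \mathscr{C}(A,g)\;:=\;\{\sB_g\,|\,\sB\in\mathfrak{C}(\mu)\}\cup\{\cR(g)\}
\]
the `\emph{Krylov chain}' of $g$. No smoothness of $g$ is needed to define it.

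\begin{theorem}\label{thm:chain}
Let $A$ be self-adjoint and let $g$ have a spectral measure with unbounded support, as is the case whenever $g\notin C^\infty(A)$.
\begin{itemize}
 \item[(i)] If $C^\infty(A)\ni g_n\to g$ and $\Kr{A,g_n}\wto M$ for a closed subspace $M$, then $M\in\mathscr{C}(A,g)$ or $M\supset\cR(g)$.
 \item[(ii)] A closed subspace $M$ satisfies $\Kr{A,g_n}\wto M$ for some sequence $g_n\to g$ in $\cR(g)\cap C^\infty(A)$ if and only if $M\in\mathscr{C}(A,g)$.
 \item[(iii)] If $g_n\to g$, with $g_n\in\cR(g)\cap C^\infty(A)$, and each problem $Af_n=g_n$ is Krylov solvable, then $\Kr{A,g_n}\wto\cR(g)$. No other member of $\mathscr{C}(A,g)$ contains a solution to $Af=g$.
\end{itemize}
\end{theorem}

\section{Weak gap convergence and essential images}\label{sec:tools}

We first translate $\dw$-convergence into a property of projections (compare \cite[Prop.~3.12]{Caruso}).

\begin{lemma}\label{lem:proj}
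For closed subspaces $M_n$, the balls $\BB_{M_n}$ converge in $\dw$ if and only if $P_{M_n}$ converges in the weak operator topology to some $Q$. The limit is then $Q^{1/2}\BB_\cH$. In particular, $M_n\wto M$ if and only if $P_{M_n}\to P_M$ strongly.
\end{lemma}

\begin{proof}
Suppose that $\BB_{M_n}\wto E$. Then $E$ is closed and convex. Since $\langle y,\cdot\rangle$ is uniformly continuous on $(\BB_\cH,\|\cdot\|_w)$,
\[
 \sup_{x\in E}\mathrm{Re}\langle y,x\rangle\;=\;\lim_{n\to\infty}\|P_{M_n}y\|\qquad\forall y\in\cH\,.
\]
By polarisation $P_{M_n}$ has a weak limit $Q$, and the right-hand side is $\|Q^{1/2}y\|$. This is the support function of $Q^{1/2}\BB_\cH$, so $E=Q^{1/2}\BB_\cH$. The converse follows by compactness. Finally, weak convergence of projections to a projection is strong.
\end{proof}

In this situation $0\leqslant Q\leqslant\id$, and $Qx=x$ if and only if $\dist(x,M_n)\to0$.

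We say that $Q$ is `\emph{$\delta$-attainable}' from $(A,g)$ if it is the weak limit of the projections onto $\Kr{A_n,g_n}$, for some sequences with $\limsup_n\|A_n-A\|\leqslant\delta$ and $g_n\to g$. For $\delta=0$ we just say `\emph{attainable}'. The weak operator topology is metrisable on bounded sets, so $Q$ is attainable as soon as it is $\delta$-attainable for every $\delta>0$.

Let $\omega$ be a free ultrafilter on $\mathbb{N}$. The ultrapower $\cH^\omega$ is the Hilbert space of bounded sequences in $\cH$, with scalar product $\lim_\omega\langle x_n,y_n\rangle$, modulo null vectors. It contains $\cH$ as the constant sequences, and $\cH^\omega\ominus\cH$ consists of the sequences with weak $\omega$-limit zero. Bounded sequences of operators act on it termwise. A constant sequence $X$ acts as $X^\omega=X\oplus\pi_\omega(X)$, where $\pi_\omega$ is a unital $*$-representation that vanishes on the compact operators.

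\begin{lemma}\label{lem:ess}
Let $A\in\mathcal{B}(\cH)$ and $g\in\cH$.
\begin{itemize}
 \item[(i)] For $\lambda\in\Phi(A)$, the operators $\pi_\omega(A)-\lambda$ and $A'-\lambda$ are bounded below, $A'$ being any essential image. In particular, $\Phi(A\oplus A')=\Phi(A)$.
 \item[(ii)] Every diagonal operator on $\ell^2$ with eigenvalues in $\sigma_{le}(A)$ is, up to unitary equivalence, the restriction of an essential image to an invariant subspace.
 \item[(iii)] Let $A'$ be an essential image and $J:\cH\to\cH\oplus\cH'$ the inclusion. If $\widetilde{Q}$ is $\delta$-attainable from $(A\oplus A',Jg)$, then $J^*\widetilde{Q}J$ is $\delta$-attainable from $(A,g)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) $A-\lambda$ is left invertible modulo compact operators.

(ii) For $\lambda\in\sigma_{le}(A)$ there are unit vectors $x_n\rightharpoonup0$ with $(A-\lambda)x_n\to0$. They define an eigenvector of $\pi_\omega(A)$. Restrict $\pi_\omega|_{\mathfrak{A}}$ to the separable subspace generated by this eigenvector, and take a countable direct sum of such representations.

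(iii) By Voiculescu's theorem \cite{Voiculescu} there are unitaries $U_n:\cH\oplus\cH'\to\cH$ with
\[
 U_n\big(X\oplus\pi(X)\big)U_n^*\;\to\;X\qquad\forall X\in\mathfrak{A}\,.
\]
Fix a unit vector $e\in\cH$. The choice $X=|e\rangle\langle e|$ shows that $U_nJe\to e$, after multiplying $U_n$ by a phase. The choice $X=|x\rangle\langle e|$ then gives $U_nJx\to x$, that is, $U_n^*x\to Jx$, for all $x\in\cH$. If $(\widetilde{A}_n,\widetilde{g}_n)$ is a sequence realising $\widetilde{Q}$, it follows that $(U_n\widetilde{A}_nU_n^*,U_n\widetilde{g}_n)$ realises $J^*\widetilde{Q}J$.
\end{proof}

\begin{lemma}\label{lem:boundary}
Let $M\ni g$ be a closed $A$-invariant subspace. The sets $\Omega_M$ and $\widehat{\Omega}_M$ are open and bounded, $\widehat{\Omega}_M$ contains the hull of each of its compact subsets, and $\partial\widehat{\Omega}_M\subset\sigma_{le}(A)$.
\end{lemma}

\begin{proof}
On $\Phi(A)$, injectivity of $L^M_\lambda$ is the same as being bounded below, which is an open condition. For $|\lambda|>\|A\|$ the kernel contains $((\lambda-A)^{-1}g,1)$. So $\Omega_M$ is open and bounded. Exhaust it by compact sets $C_k\subset\mathrm{int}\,C_{k+1}$. Then $\widehat{C}_k\subset\mathrm{int}\,\widehat{C}_{k+1}$, and these hulls exhaust $\widehat{\Omega}_M$. This proves all the claims but the last.

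Suppose that $\lambda\in\partial\widehat{\Omega}_M\cap\Phi(A)$, and take an open disc in $\Phi(A)$ centred at $\lambda$. It meets some $\widehat{C}_k$ without being contained in it, so it meets $\partial\widehat{C}_k\subset\Omega_M$. On this disc $\dim\ker L^M_z$ is constant outside a discrete set \cite[Theorem IV.5.31]{Kato}, and the constant must be zero. Therefore a small circle around $\lambda$ lies in $\Omega_M$. This gives $\lambda\in\widehat{\Omega}_M$, a contradiction.
\end{proof}

\section{Every Krylov limit is admissible}\label{sec:nec}

\begin{proposition}\label{prop:nec}
If $Q$ is attainable from $(A,g)$, then $Q=J^*P_{\widetilde{M}}J$ for an essential image $A'$ and a subspace $\widetilde{M}$ admissible for $(A\oplus A',Jg)$. If $Q$ is a projection, one can take $\cH'=\{0\}$.
\end{proposition}

\begin{proof}
Let $(A_n,g_n)$ realise $Q$ and set $K_n:=\Kr{A_n,g_n}$. The sequence $(P_{K_n})_n$ defines a projection $P$ on $\cH^\omega$, whose compression to $\cH$ is $Q$. Its range $K$ contains $g$, and is invariant under $A^\omega$, which is also the operator induced by $(A_n)_n$.

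Let $\widetilde{\cH}=\cH\oplus\cH'$ be the smallest closed subspace of $\cH^\omega$ that contains $\cH$ and is invariant under $P$ and under all $X^\omega$, $X\in\mathfrak{A}$. It is separable and reduces these operators, so $A':=\pi_\omega(A)|_{\cH'}$ is an essential image. If $Q$ is a projection, then $\|Px\|^2=\langle x,Qx\rangle=\|Qx\|^2$ for $x\in\cH$. In that case $P\cH\subset\cH$ and $\cH'=\{0\}$.

Set $\widetilde{M}:=K\cap\widetilde{\cH}$ and $K'':=K\cap\widetilde{\cH}^\perp$. Then $Q=J^*P_{\widetilde{M}}J$, and
\begin{equation}\label{eq:split}
 L^K_\lambda\;=\;L^{\widetilde{M}}_\lambda\oplus(A^\omega-\lambda)|_{K''}\,.
\end{equation}
By Lemma \ref{lem:ess}(i), the second summand is bounded below for $\lambda\in\Phi(A)$. Moreover, $L_\lambda^K$ is induced by the operators $L_{n,\lambda}:K_n\oplus\C\to K_n$ defined as in \eqref{eq:pencil} for the pairs $(A_n,g_n)$. For every polynomial $p$,
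\begin{equation}\label{eq:poly}
 p(A_n)g_n\;=\;L_{n,\lambda}\,v_{n,p}(\lambda)\,,\qquad v_{n,p}(\lambda):=\big((\Delta_\lambda p)(A_n)g_n\,,\,p(\lambda)\big)\,.
\end{equation}
In particular, each $L_{n,\lambda}$ has dense range.

Let us prove (A1). Fix $\lambda\in\Phi(A)$. Since $L_{n,\lambda}^*$ is injective, its polar decomposition reads $L_{n,\lambda}^*=\Theta_n|L_{n,\lambda}^*|$ with $\Theta_n$ an isometry. Then $L_{n,\lambda}\Theta_n=|L_{n,\lambda}^*|$, so that $\|L_{n,\lambda}\Theta_ny\|=\|L_{n,\lambda}^*y\|$ for $y\in K_n$. The isometry induced by $(\Theta_n)_n$ therefore maps $\ker(L^K_\lambda)^*$ into $\ker L^K_\lambda$. By \eqref{eq:split}, the former space contains $\ker(L_\lambda^{\widetilde{M}})^*$ and the latter equals $\ker L_\lambda^{\widetilde{M}}$. Thus $\ind L_\lambda^{\widetilde{M}}\geqslant0$, which is (A1).

Let us prove (A2). Let $C\subset\Omega_{\widetilde{M}}$ be compact. By \eqref{eq:split} and continuity in $\lambda$, there is $c>0$ such that $L^K_\lambda$ is bounded below by $2c$ for all $\lambda\in C$. For $\omega$-almost all $n$, then, $L_{n,\lambda}$ is bounded below by $c$ for all $\lambda\in C$. Otherwise we could choose $\lambda_n\in C$ and unit vectors violating this bound, and take their $\omega$-limits. For such $n$, \eqref{eq:poly} gives
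\[
 c\,\|v_{n,p}(\lambda)\|\;\leqslant\;\|p(A_n)g_n\|\;=\;\|L_{n,\lambda}v_{n,p}(\lambda)\|
\]
on $C$. As $v_{n,p}$ is a polynomial in $\lambda$, the maximum principle extends this bound to $\widehat{C}$. At fixed $\lambda$ the vectors $v_{n,p}(\lambda)$ are dense in $K_n\oplus\C$, as one sees by taking $p=(z-\lambda)q+a$. Hence $L_{n,\lambda}$ is invertible for $\lambda\in\widehat{C}$, with $\|L_{n,\lambda}^{-1}\|\leqslant c^{-1}$. It follows that $L^K_\lambda$ is invertible, and so is its direct summand $L_\lambda^{\widetilde{M}}$.
\end{proof}

\section{Every admissible subspace is a Krylov limit}\label{sec:suff}

\begin{proposition}\label{prop:suff}
If $M$ is admissible for $(A,g)$, then $P_M$ is attainable from $(A,g)$.
\end{proposition}

We prepare the proof in the next two Subsections.

\subsection{Encoding the datum into the operator}

Let $S$ be the right shift on $\ell^2=\ell^2(\mathbb{N}_0)$, with canonical basis $(e_j)_{j\geqslant0}$. For an operator $B$ on a Hilbert space $\cX$, with $\|B\|<1$, and for $h\in\cX$, we attach an input channel to $B$, as is customary in systems theory:
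\[
 T(B,h)\;:=\;\begin{pmatrix}B&|h\rangle\langle e_0|\\0&2S^*\end{pmatrix}\qquad\textrm{on }\cX\oplus\ell^2\,.
\]
For any bounded operator $T$, let $\mathcal{E}(T)$ be the closed span of the spaces $\ker(T-\lambda)$ with $|\lambda|=1$.

\begin{lemma}\label{lem:code}
Let $T=T(B,h)$ and let $L_\lambda(x,c)=(B-\lambda)x+ch$.
\begin{itemize}
 \item[(i)] For $|\lambda|<2$, $T-\lambda$ is the product of $L_\lambda\oplus\id$ and an invertible operator. It is not semi-Fredholm for $|\lambda|=2$, and it is invertible for $|\lambda|>2$.
 \item[(ii)] $\mathcal{E}(T)=\Kr{B,h}\oplus\ell^2$.
 \item[(iii)] If $T_n\to T$, then for large $n$ there are $B_n\to B$, $h_n\to h$, and operators $Z_n:\ell^2\to\cX$ with $Z_n\to0$, such that
 \[
  x+Z_n\xi\in\Kr{B_n,h_n}\qquad\forall(x,\xi)\in\mathcal{E}(T_n)\,.
 \]
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $|\lambda|<2$ the map $\xi\mapsto(\langle e_0,\xi\rangle,(2S^*-\lambda)\xi)$ is an isomorphism from $\ell^2$ onto $\C\oplus\ell^2$, which proves the first claim. The others follow from the same properties of $2S^*-\lambda$.

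(ii) For $|\lambda|=1$, $\ker(T-\lambda)$ is spanned by
\[
 \Big(\sum_{j\geqslant0}\lambda^{-j-1}B^jh\,,\;\sum_{j\geqslant0}2^{-j}\lambda^je_j\Big)\,.
\]
The values of this continuous function of $\lambda$ have the same closed span as its Fourier coefficients, which are $(B^jh,0)$ and $(0,2^{-j}e_j)$.

(iii) Write $T_n=\left(\begin{smallmatrix}a_n&b_n\\c_n&d_n\end{smallmatrix}\right)$. Then $a_n\to B$, $b_nS\to0$, $c_n\to0$, and $d_nS\to2\cdot\id$. For large $n$ the map
\[
 Z\;\longmapsto\;\big((a_n+Zc_n)Z-b_n\big)S\,(d_nS)^{-1}
\]
has Lipschitz constant at most $\frac34$ on the unit ball of $\mathcal{B}(\ell^2,\cX)$, and its value at $Z=0$ tends to zero. It therefore has a fixed point $Z_n$, with $Z_n\to0$.

Set $B_n:=a_n+Z_nc_n$, so that $B_n\to B$. The fixed point equation says that $b_n+Z_nd_n-B_nZ_n$ vanishes on $\ran S=\{e_0\}^\perp$. This operator thus equals $|h_n\rangle\langle e_0|$ for some $h_n$, and $h_n\to h$. With $\Pi_n(x,\xi):=x+Z_n\xi$ we obtain
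\[
 \Pi_nT_n(x,\xi)\;=\;B_n\Pi_n(x,\xi)+\langle e_0,\xi\rangle h_n\,.
\]
For large $n$ we have $\|B_n\|<1$. If $(x,\xi)\in\ker(T_n-\lambda)$ with $|\lambda|=1$, then
\[
 \Pi_n(x,\xi)\;=\;\langle e_0,\xi\rangle(\lambda-B_n)^{-1}h_n\;\in\;\Kr{B_n,h_n}\,.
\]
The claim follows by linearity and continuity.
\end{proof}

\subsection{Model operators}

Let $V\subset\C$ be a bounded domain with smooth boundary. Let $X_V$ be the multiplication by $z$ on the closure in $L^2(V)$ of the rational functions with poles off $\overline{V}$. Let $Y_V$ be the adjoint of the same operator for the complex conjugate domain. Both have spectrum $\overline{V}$ and fail to be semi-Fredholm exactly on $\partial V$. For $\lambda\in V$, the operator $X_V-\lambda$ is injective with range $\{f\,|\,f(\lambda)=0\}$, and $Y_V-\lambda$ is surjective with one-dimensional kernel. These kernels are spanned by reproducing kernels, which depend continuously on $\lambda$ and span a dense subspace.

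We write $Y_V^{(k)}$ for the direct sum of $k$ copies of $Y_V$. For a non-degenerate closed segment $I\subset\C$, $X_I$ denotes the multiplication by $z$ on $L^2(I)$.

\begin{lemma}\label{lem:model}
Let $X=X_{V_1}\oplus\dots\oplus X_{V_m}$, $m\geqslant 0$, where the sets $\overline{V_j}$ are pairwise disjoint and their union $C$ has connected complement. Let $\mathbf{1}:=1\oplus\dots\oplus1$. Let $D$ be a finite direct sum of operators of the types $X_V$, $Y_V^{(k)}$, $X_I$, whose spectra are disjoint from each other and from $C$. Given $\varepsilon>0$ and finitely many vectors in the space of $X\oplus D$, there is $x$ with $\|x\|<\varepsilon$ such that each of these vectors is within distance $\varepsilon$ of $\cK(X\oplus D,\mathbf{1}\oplus x)$.
\end{lemma}

\begin{proof}
Call an operator $D$ `\emph{locally cyclic}' if every finite set of vectors can be approximated arbitrarily well by vectors $q_i(D)x_0$, with polynomials $q_i$ and one common $x_0$. It is enough to achieve this with rational $q_i$ having poles off $\sigma(D)$, because a common denominator can be absorbed into $x_0$.

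Thus $X_V$ and $X_I$ are locally cyclic. For $Y_V^{(k)}$, approximate the given vectors by sums of eigenvectors. By continuity, all the eigenvalues involved can be made distinct. Take for $x_0$ the sum of all these eigenvectors and use Lagrange interpolation. By Runge's theorem, a finite direct sum of locally cyclic operators with disjoint spectra is locally cyclic. So the operator $D$ of the statement is locally cyclic.

Again by Runge's theorem, polynomials are dense in the space of $X$. We may therefore assume that the given vectors have the form $r\oplus q(D)x_0$, with polynomials $r,q$ and a common $x_0$. Hilbert's lemniscate theorem \cite[Theorem 5.5.8]{Ransford} provides a polynomial $s$ with $|s|<1$ on $C$ and $|s|>1$ on $\sigma(D)$. (Take $s=2$ if $C=\emptyset$.) Then $x_l:=s(D)^{-l}x_0\to0$ as $l\to\infty$, and
\[
 (r+s^lq)(X\oplus D)\,(\mathbf{1}\oplus x_l)\;=\;(r+s^lq)\oplus\big(r(D)x_l+q(D)x_0\big)\;\to\;r\oplus q(D)x_0\,.
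\]
It suffices to take $x=x_l$ with $l$ large.
\end{proof}

We shall use the following special case of the Similarity Orbit Theorem of Apostol, Fialkow, Herrero, and Voiculescu (\cite[Theorem 9.2]{AFHV}, announced in \cite{AHV}). Here $\sigma_e$ is the essential spectrum and $\mind T:=\min\{\dim\ker T,\dim\ker T^*\}$.

\begin{theorem}[\cite{AFHV}]\label{thm:orbit}
Let $T$ and $T^\circ$ be bounded operators on separable, infinite-dimensional Hilbert spaces. Assume that:
\begin{itemize}
 \item[(a)] neither $\sigma_e(T^\circ)$ nor $\sigma(T)$ has isolated points;
 \item[(b)] each component of $\{\lambda\,|\,T-\lambda\textrm{ is not semi-Fredholm}\}$ meets $\sigma_e(T^\circ)$;
 \item[(c)] if $T-\lambda$ is semi-Fredholm, then so is $T^\circ-\lambda$, with the same index, and $\mind(T-\lambda)^k\geqslant\mind(T^\circ-\lambda)^k$ for all $k\geqslant1$.
\end{itemize}
Then $W_jT^\circ W_j^{-1}\to T$ for a sequence of invertible operators $W_j$.
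\end{theorem}

\subsection{Construction of the perturbations}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
Rescaling $A$ changes neither its Krylov subspaces nor its admissible subspaces, so we assume $\|A\|<\frac12$. We fix $\delta\in(0,\frac12)$ and show that $P_M$ is $\delta$-attainable.

\emph{Step 1: a partition of the plane.} Set $\Omega:=\widehat{\Omega}_M$ and $\Sigma:=\sigma_{le}(A)\setminus\Omega$. By Lemma \ref{lem:boundary}, $\Sigma$ is compact and contains $\partial\Omega$. It is therefore non-empty, whether or not $\Omega$ is empty.

Choose an open set $G\supset\Sigma$, contained in the $\delta$-neighbourhood of $\Sigma$, such that $\overline{G}$ is a compact surface with smooth boundary and interior $G$, and every component of $G$ meets $\Sigma$. For instance, take a regular superlevel set of a smooth cut-off function and discard the components that miss $\Sigma$. Notice that $\overline{G}$ lies in the open unit disc.

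The set $\C\setminus\overline{G}$ has finitely many components $V$, and their closures are pairwise disjoint and disjoint from $G$. Since $\overline{V}$ misses $\partial\Omega$, either $\overline{V}\subset\Omega$ or $\overline{V}\cap\Omega=\emptyset$. We call $V$ `\emph{regular}' in the first case and `\emph{singular}' in the second.

If $V$ is regular, $L_\lambda^M$ is invertible on $V$ by (A2). If $V$ is singular, then $V\subset\Phi(A)\setminus\Omega_M$. On such a $V$ the operator $L^M_\lambda$ is never injective, and by (A1) it is Fredholm, with a constant index $\nu(V)\geqslant0$. The unbounded component is singular and has $\nu(V)=1$.

Let $C$ be the union of the closures of the regular components. We claim that $\C\setminus C$ is connected. If not, it has a bounded component $O$, and $O\subset\widehat{C}\subset\Omega$. The open set $O$ meets no regular and no singular component, so it meets a component of $G$. The latter is connected and misses $C$, so it lies in $O$. But it contains a point of $\Sigma$, which contradicts $\Sigma\cap\Omega=\emptyset$.

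\emph{Step 2: two pairs with the same spectral picture.} Let $N$ be a diagonal operator on $\mathcal{N}=\ell^2$ whose eigenvalues form a dense subset of $G$. Define
\[
 \cX:=M\oplus\mathcal{N}\,,\qquad B:=A|_M\oplus N\,,\qquad h:=g\oplus0\,,\qquad T:=T(B,h)\,.
\]
By Lemma \ref{lem:code}(i), $T-\lambda$ fails to be semi-Fredholm exactly on $\overline{G}\cup\{|\lambda|=2\}$. For $|\lambda|<2$ and $\lambda\notin\overline{G}$ it has the same nullity and deficiency as $L^M_\lambda$. Thus $\sigma(T)$ is the disc $\{|\lambda|\leqslant2\}$ with the regular components removed, and it has no isolated points.

Pick one segment $I$ in each component of $G$, and define
\[
 X:=\bigoplus_{V\ \mathrm{regular}}X_V\,,\qquad
 D:=\bigoplus_{\substack{V\ \mathrm{singular}\\ \nu(V)=0}}X_V\;\oplus\bigoplus_{\substack{V\ \mathrm{singular}\\ \nu(V)\geqslant2}}Y_V^{(\nu(V)-1)}\;\oplus\;\bigoplus_IX_I\,.
\]
By Step 1, these operators satisfy the assumptions of Lemma \ref{lem:model}. Set
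\[
 B^\circ:=X\oplus D\,,\qquad h^\circ:=\mathbf{1}\oplus0\,,\qquad T^\circ:=T(B^\circ,h^\circ)\,.
\]
The set $\sigma_e(T^\circ)$ consists of the circle $|\lambda|=2$, the segments $I$, and the boundaries of those $V$ that appear in $X$ or $D$. It has no isolated points, it is contained in $\overline{G}\cup\{|\lambda|=2\}$, and it meets each component of this set. So conditions (a) and (b) of Theorem \ref{thm:orbit} hold.

Condition (c) is trivial for $|\lambda|>2$. Let $\lambda\in V$ with $|\lambda|<2$, and apply Lemma \ref{lem:code}(i) to $T^\circ$. There are three cases.
\begin{itemize}
 \item $V$ is regular. The map $(f,c)\mapsto(X_V-\lambda)f+c$ is invertible, and so are all the other summands of $B^\circ-\lambda$. Hence $T^\circ-\lambda$ is invertible, as is $T-\lambda$.
 \item $V$ is singular and $\nu(V)\geqslant1$. Then $B^\circ-\lambda$ is surjective with index $\nu(V)-1$. Hence $T^\circ-\lambda$ is surjective with index $\nu(V)$, and $\mind(T^\circ-\lambda)^k=0$.
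 \item $V$ is singular and $\nu(V)=0$. Then $B^\circ-\lambda$ is injective with index $-1$. Hence $T^\circ-\lambda$ has index $0$ and nullity at most one, so $\mind(T^\circ-\lambda)^k\leqslant k$. On the other hand, every point of $V$ near $\lambda$ is an eigenvalue of $T$. For distinct such points $\lambda_1,\dots,\lambda_k$, the product $\prod_i(T-\lambda_i)$ has nullity at least $k$. Let them tend to $\lambda$. By upper semi-continuity of the nullity, $\dim\ker(T-\lambda)^k\geqslant k$. As the index is zero, $\mind(T-\lambda)^k\geqslant k$.
\end{itemize}
Theorem \ref{thm:orbit} now yields invertible operators $W_j$ with $W_jT^\circ W_j^{-1}\to T$.

\emph{Step 3: decoding.} Let $(y_i)_i$ be dense in $\cX$. For a vector $x$ in the space of $D$, Lemma \ref{lem:code}(ii) gives
\[
 \mathcal{E}\big(W_j\,T(B^\circ,\mathbf{1}\oplus x)\,W_j^{-1}\big)\;=\;W_j\big(\Kr{B^\circ,\mathbf{1}\oplus x}\oplus\ell^2\big)\,.
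\]
At fixed $j$, Lemma \ref{lem:model} therefore provides $x_j$ such that $T_j:=W_jT(B^\circ,\mathbf{1}\oplus x_j)W_j^{-1}$ satisfies
\[
 \|T_j-W_jT^\circ W_j^{-1}\|<\tfrac1j\,,\qquad\dist\big((y_i,0),\mathcal{E}(T_j)\big)<\tfrac1j\quad\textrm{for }i\leqslant j\,.
\]
Then $T_j\to T$. Lemma \ref{lem:code}(iii) produces $B_j\to B$ and $h_j\to h$ such that $\dist(y_i,\cK(B_j,h_j))\to0$ for every $i$. Thus, the projections onto $\Kr{B_j,h_j}$ converge strongly to the identity of $\cX$.

\emph{Step 4: removing the auxiliary space.} Moving each eigenvalue of $N$ to a nearest point of $\Sigma$ gives a diagonal operator $N'$ with $\|N-N'\|\leqslant\delta$. By Lemma \ref{lem:ess}(ii) we may regard $\mathcal{N}$ as an invariant subspace of an essential image $A'$, with $A'|_{\mathcal{N}}=N'$. Then $\cX$ is an invariant subspace of $A\oplus A'$. On $\cH\oplus\cH'$ set
\[
 \widetilde{A}_j\;:=\;B_jP_\cX+(A\oplus A')(\id-P_\cX)\,.
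\]
We have $\limsup_j\|\widetilde{A}_j-A\oplus A'\|\leqslant\delta$ and $\cK(\widetilde{A}_j,h_j)=\cK(B_j,h_j)$. So $P_\cX$ is $\delta$-attainable from $(A\oplus A',Jg)$. By Lemma \ref{lem:ess}(iii), $J^*P_\cX J=P_M$ is $\delta$-attainable from $(A,g)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Lemma \ref{lem:proj} and Propositions \ref{prop:nec} and \ref{prop:suff}.

For (ii), apply Proposition \ref{prop:suff} to $(A\oplus A',Jg)$, and then Lemma \ref{lem:ess}(iii). Together with Proposition \ref{prop:nec}, this shows that the attainable operators are exactly the $Q=J^*P_{\widetilde{M}}J$ with $\widetilde{M}$ admissible for some $(A\oplus A',Jg)$. For such a $Q$ one has $Q^{1/2}\BB_\cH=J^*\BB_{\widetilde{M}}$, since both sets are closed and convex with support function $y\mapsto\|P_{\widetilde{M}}Jy\|$. Lemma \ref{lem:proj} concludes the proof.
\end{proof}

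\section{Stability of Krylov subspaces in the weak gap metric}\label{sec:cont}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Write $\Omega:=\widehat{\Omega}_\cH$. For a closed invariant subspace $M\ni g$, let $M^+$ be the set of $x\in M$ for which there is a holomorphic $v_x:\Omega\to M\oplus\C$ with $L_\lambda v_x(\lambda)=x$. Thus $\cH^+=\cK^+(A,g)$.

If $C\subset\Omega_\cH$ is compact, $L_\lambda$ is bounded below on $C$ by some $c>0$, and the maximum principle gives $\|v_x(\lambda)\|\leqslant c^{-1}\|x\|$ on $\widehat{C}$. Hence $v_x$ is unique and $M^+$ is a closed subspace. The identity $L_\lambda(x,a)=L_z(x,a)+(z-\lambda)x$ yields the following rules.
\begin{itemize}
 \item[(1)] $g\in M^+$, with $v_g=(0,1)$.
 \item[(2)] If $x\in M^+$ and $w=L_z(x,a)$, then $w\in M^+$, with $v_w(\lambda)=(x,a)+(\lambda-z)v_x(\lambda)$. In particular $M^+$ is $A$-invariant, and $L_z$ is injective on $M^+\oplus\C$ for $z\in\Omega$.
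 \item[(3)] If $x\in M^+$, $z\in\Omega$, and $v_x(z)=(y,a)$, then $y\in M^+$, with $v_y(\lambda)=(v_x(\lambda)-v_x(z))/(\lambda-z)$.
 \item[(4)] If $z\notin\Omega$ and $(u,a)\in\ker L_z^M$, then $u\in M^+$, with $v_u(\lambda)=(u,a)/(z-\lambda)$.
\end{itemize}

Let $Q=J^*P_{\widetilde{M}}J$ be attainable. Lemma \ref{lem:ess}(i) gives $\Omega_\cH\subset\Omega_{\widetilde{M}}$, so $L^{\widetilde{M}}_\lambda$ is invertible on $\Omega$ by (A2). For $\widetilde{x}\in\widetilde{M}$, the component of $(L^{\widetilde{M}}_\lambda)^{-1}\widetilde{x}$ in $\cH\oplus\C$ provides a representation \eqref{eq:envelope} of $J^*\widetilde{x}$. Thus $\ran Q\subset\cK^+(A,g)$. Since also $J\Kr{A,g}\subset\widetilde{M}$, we obtain
\begin{equation}\label{eq:sandwich}
 P_{\Kr{A,g}}\;\leqslant\;Q\;\leqslant\;P_{\cK^+(A,g)}\,.
\end{equation}
In particular, every admissible subspace lies in $\cK^+(A,g)$.

Conversely, let $x\in\cK^+(A,g)$, and let $y_z$ be the first component of $v_x(z)$, $z\in\Omega$. The set $\Phi(A)\setminus\Omega$ is open by Lemma \ref{lem:boundary}, and $L_z$ is not injective on it. Choose a countable dense subset $\Gamma$ of this set, and a non-zero $(u_z,a_z)\in\ker L_z$ for each $z\in\Gamma$. Let $M$ be the closed span of
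\[
 \cK(A,g)\,,\qquad\cK(A,x)\,,\qquad\{y_z\,|\,z\in\Omega\}\,,\qquad\{u_z\,|\,z\in\Gamma\}\,.
\]
It is $A$-invariant, because
\begin{equation}\label{eq:gen}
 (A-z)y_z\in x+\C g\,,\qquad(A-z)u_z\in\C g\,.
\end{equation}
By construction $x\in M^+$, and the rules (1)--(4) give $M^+=M$. Therefore $L^M_\lambda$ is surjective on $\Omega$, and it is injective there by (2).

The open set $\Omega_M$ misses $\Gamma$, hence it misses $\Phi(A)\setminus\Omega$. So $\widehat{\Omega}_M\subset\Omega$, and (A2) holds. Condition (A1) is clear on $\Phi(A)\cap\Omega$. For $\lambda\in\Phi(A)\setminus(\Omega\cup\Gamma)$, the closed subspace $\ran L^M_\lambda+\C x$ contains $\cK(A,g)$ and $\cK(A,x)$, and by \eqref{eq:gen} it contains all the $y_z$ and $u_z$. Thus $L_\lambda^M$ has deficiency at most one and nullity at least one, so $\ind L^M_\lambda\geqslant0$. The index being locally constant, this holds on $\Gamma$ too. We conclude that $M$ is an admissible subspace containing $x$, which proves (i).

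If $\Kr{A,g}=\cK^+(A,g)$, then by \eqref{eq:sandwich} the projections onto $\Kr{A_n,g_n}$ have only one weak cluster point, and they converge to $P_{\Kr{A,g}}$. Otherwise, (i) provides an admissible subspace different from $\Kr{A,g}$, and this is a limit by Theorem \ref{thm:main}. This proves (ii).
\end{proof}

\begin{corollary}\label{cor:classes}
Let $A\in\mathcal{B}(\cH)$ and $g\in\cH$.
\begin{itemize}
 \item[(i)] Suppose that $\ind(A-\lambda)\geqslant0$ on $\Phi(A)$, for instance that $A$ is normal plus compact. Then $\Kr{A,g}$ is stable in the sense of Theorem \ref{thm:cont}(ii) if and only if $g$ is cyclic.
 \item[(ii)] Suppose that $\Phi(A)$ is connected, for instance that $A$ is self-adjoint plus compact. Then every closed invariant subspace containing $g$ is a limit of perturbed Krylov subspaces.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i), $L_\lambda$ has positive index on $\Phi(A)$, so $\Omega_\cH=\emptyset$ and $\cK^+(A,g)=\cH$. In case (ii), $\ind(A|_M-\lambda)$ vanishes for large $\lambda$, hence on all of $\Phi(A)$. So (A1) holds and $\Omega_M=\emptyset$.
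\end{proof}

\begin{example}\label{ex:shift}
Let $A$ be the multiplication by $z$ on the Hardy space $H^2$ of the unit disc $\mathbb{D}$. Let $g\neq0$ have Blaschke factor $b$ and singular inner factor $s$. The invariant subspaces containing $g$ are the $M=\theta H^2$ with $\theta$ an inner divisor of $bs$, and they all satisfy (A1). The set $\Omega_M$ is $\mathbb{D}$ minus the zeros of $g/\theta$, so $\widehat{\Omega}_M=\mathbb{D}$, and (A2) says that $g/\theta$ has no zeros.

The subspace limits are therefore the $bs'H^2$ with $s'$ an inner divisor of $s$, and $\cK^+(A,g)=bH^2$. The Krylov subspace is stable if and only if $s$ is constant. In particular, $g=z$ is a non-cyclic vector with a stable Krylov subspace. (For this reason \cite[Examples 7.4 and 7.5]{CM} should be read with the bilateral shift in place of the unilateral one.)
\end{example}

\begin{example}
Let $A$ be the multiplication by $z$ on $L^2$ of the unit circle, and let $g=1$. By the same computation, the subspace limits are $L^2$ and the spaces $\bar sH^2$ with $s$ singular inner or constant. The invariant subspace $\bar zH^2$ lies between the limits $H^2$ and $L^2$, but it violates (A2) and is not a limit. For $A\oplus A$ and any datum, the whole space is a limit, whereas $H^2\oplus H^2$ violates (A1).
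\end{example}

\section{Krylov limits for unbounded operators and rough data}\label{sec:unbdd}

\subsection{Freezing a Krylov subspace at finite order}

In the unbounded case, an arbitrarily small change of the datum can make all the iterates beyond a prescribed order weakly negligible.

\begin{lemma}\label{lem:freeze}
Let $A$ be as in Proposition \ref{prop:collapse}, let $0\neq h\in C^\infty(A)$, and let $N\geqslant1$. There are $h_m\in C^\infty(A)$ with $h_m\to h$ and $\Kr{A,h_m}\wto\cK_N(A,h)$.
\end{lemma}

\begin{proof}
By lowering $N$ we may assume that $\dim\cK_N(A,h)=N$. By adding a scalar to $A$ we may assume that $R:=A^{-1}$ is bounded. As $R$ has dense range, $C^\infty(A)=\bigcap_k\ran R^k$ is dense, by the abstract Mittag-Leffler theorem. As $R$ is injective and not bounded below, it is not bounded below on any closed subspace of finite codimension. Every such subspace thus contains smooth unit vectors $u$ with $\|Ru\|$ arbitrarily small.

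Fix $\varepsilon>0$ and a finite-dimensional subspace $\mathcal{F}\supset\cK_N(A,h)$. For $k=N,N+1,\dots$, choose first a number $c_k\geqslant1$ with
\[
 \Big\|A^kh+\sum_{N\leqslant l<k}c_lA^{k-l}u_l\Big\|\;\leqslant\;\varepsilon\,2^{-k}c_k\,,
\]
and then a smooth unit vector $u_k$, orthogonal to $\mathcal{F}$ and to $u_N,\dots,u_{k-1}$, with
\[
 c_k\|R^iu_k\|\;\leqslant\;\varepsilon\,2^{-k}\qquad\textrm{for }1\leqslant i\leqslant k\,.
\]
Set $h':=h+\sum_{k\geqslant N}c_kR^ku_k$. This series converges absolutely after applying any power of $A$ termwise. Since $A$ is closed, $h'\in C^\infty(A)$, and
\[
 \|A^jh'-A^jh\|\leqslant\varepsilon\quad(j<N)\,,\qquad\|c_j^{-1}A^jh'-u_j\|\leqslant\varepsilon\,2^{1-j}\quad(j\geqslant N)\,.
\]

On $E:=\cK_N(A,h)\oplus\overline{\mathrm{span}}\{u_j\,|\,j\geqslant N\}$ consider the linear map that sends $A^jh$ to $A^jh'$ for $j<N$, and $u_j$ to $c_j^{-1}A^jh'$ for $j\geqslant N$. It differs from the inclusion of $E$ by $O(\varepsilon)$ in norm, with a constant independent of $\mathcal{F}$. For small $\varepsilon$ its range is therefore $\Kr{A,h'}$, and $\|P_{\Kr{A,h'}}-P_E\|=O(\varepsilon)$. On $\mathcal{F}$, the projection $P_E$ agrees with $P_{\cK_N(A,h)}$. Let $\varepsilon\to0$ and let $\mathcal{F}$ increase to a dense subspace.
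\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:collapse}]
Approximate $g$ by smooth vectors, apply Lemma \ref{lem:freeze} with $N=1$ to each of them, and take a diagonal sequence.
\end{proof}

\subsection{Limits of Krylov subspaces of finite order}

From now on $A$ is self-adjoint and $\chi_r$ is the indicator function of $[-r,r]$.

\begin{lemma}\label{lem:dichotomy}
Let $C^\infty(A)\ni g_n\to g\neq0$ and $N_n\geqslant1$. Suppose that the projections $P_n$ onto $\cK_{N_n}(A,g_n)$ converge weakly to $Q$. Then one of the following holds.
\begin{itemize}
 \item[(a)] $Q\geqslant P_{\cR(g)}$.
 \item[(b)] $\ker(\id-Q)=\sB_g$ for some $\sB\in\mathfrak{C}(\mu)$. Moreover, every vector of $\ran Q$ has the form $F(A)g$, where $F\in L^2(\mu)$ is entire and $\Delta_wF\in\sB$ for all $w\notin\mathbb{R}$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $P_n$ has rank $N_n$. For $x\in\cH$ let $p_{n,x}$ be the polynomial of degree less than $N_n$ with $P_nx=p_{n,x}(A)g_n$, and set $\kappa_n(w):=\sup_{\|x\|\leqslant1}|p_{n,x}(w)|$.

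Suppose first that $(\kappa_n(w))_n$ is unbounded for every $w\notin\mathbb{R}$. Given such a $w$, along a subsequence there are polynomials $p_n$ of degree less than $N_n$ with $p_n(w)=1$ and $p_n(A)g_n\to0$. From
\[
 (A-w)^{-1}g_n\;=\;-(\Delta_wp_n)(A)g_n+(A-w)^{-1}p_n(A)g_n
\]
we see that $Q$ fixes $(A-w)^{-1}g$. This gives (a).

Suppose instead that $(\kappa_n(w_0))_n$ is bounded for some $w_0\notin\mathbb{R}$. We show that $\kappa_n$ is bounded on compact sets, uniformly in $n$, by a classical argument from the moment problem \cite[Chapter 1]{Akhiezer}. Let $\mu_n$ be the spectral measure of $g_n$, and let $q_k$, $0\leqslant k<N_n$, be its real orthonormal polynomials. Then $\kappa_n(w)^2=\sum_k|q_k(w)|^2$. Set
\[
 r_k:=\int\frac{q_k(t)}{t-w_0}\,\ud\mu_n(t)\,,\qquad a_k:=\big(|q_k(w_0)|^2+|r_k|^2\big)^{1/2}\,.
\]
By Bessel's inequality, $\sum_ka_k^2\leqslant\gamma$ with $\gamma$ independent of $n$. For $j<k$, the orthogonality of $q_k$ to $\Delta_{w_0}q_j$ gives
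\[
 \int q_j\,\Delta_{w_0}q_k\,\ud\mu_n\;=\;q_j(w_0)\,r_k-q_k(w_0)\,r_j\,,
\]
and this has modulus at most $a_ja_k$. Expanding $\Delta_{w_0}q_k$ in the $q_j$, we get
\[
 |q_k(w)|\leqslant a_ks_k\,,\qquad s_k:=1+|w-w_0|\sum_{j<k}a_j|q_j(w)|\,.
\]
Then $s_{k+1}\leqslant s_k(1+|w-w_0|a_k^2)$, whence $\kappa_n(w)^2\leqslant\gamma\,e^{2\gamma|w-w_0|}$.

By Montel's theorem and a diagonal argument, we may pass to a subsequence along which $p_{n,x}$ converges locally uniformly, for every $x\in\cH$, to an entire function $F_x$. For each $w$, the map $x\mapsto F_x(w)$ is a bounded linear functional. We use two observations on sequences of polynomials $p_n$ of degree less than $N_n$ that converge locally uniformly to some $F$.
\begin{itemize}
 \item[(1)] If $p_n(A)g_n$ is bounded, then $F\in L^2(\mu)$, $p_n(A)g_n\rightharpoonup F(A)g$, and $(\Delta_wp_n)(A)g_n\to(\Delta_wF)(A)g$ in norm for $w\notin\mathbb{R}$. Indeed, $\chi_r(A)p_n(A)g_n\to(\chi_rF)(A)g$ for every $r$, and $\|(\id-\chi_r(A))(A-w)^{-1}\|\to0$ as $r\to\infty$.
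 \item[(2)] If $p_n(A)g_n\to y$ in norm, then $Qy=y$ and $F=F_y$. Indeed, $|p_n(w)-p_{n,y}(w)|\leqslant\kappa_n(w)\|p_n(A)g_n-y\|$.
\end{itemize}

By (1), $Qx=F_x(A)g$ for all $x$. Hence $\sB:=\{F_x\,|\,Qx=x\}$, with the $L^2(\mu)$-norm, is a Hilbert space with continuous point evaluations, and $\sB_g=\ker(\id-Q)$. Observation (2) with $p_n=1$ gives $1\in\sB$. With $p_n=\Delta_wp_{n,x}$ it gives $\Delta_wF_x\in\sB$ for every $x\in\cH$.

Finally, let $Qx=x$. Then $p_{n,x}^\#(A)g_n\rightharpoonup F_x^\#(A)g$ by (1), and the norms $\|P_nx\|$ of these vectors tend to $\|x\|=\|F_x^\#(A)g\|$. So the convergence is in norm, and $F_x^\#\in\sB$ by (2). This gives (b).
\end{proof}

\subsection{The Krylov chain}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
(i) Since $\cK_N(A,g_n)\wto\Kr{A,g_n}$ as $N\to\infty$, we can choose $N_n$ with $\cK_{N_n}(A,g_n)\wto M$. Now apply Lemma \ref{lem:dichotomy} with $Q=P_M$. This argument works for every $g\neq0$.

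(ii) If $g_n\in\cR(g)$, then $M\subset\cR(g)$, so the `only if' part follows from (i). For the converse we work in the Hilbert space $\cR(g)$, on which $A$ is unbounded. Let $h_n:=\chi_n(A)g$. By the Weierstrass theorem,
\begin{equation}\label{eq:top}
 \Kr{A,h_n}\;=\;\chi_n(A)\cR(g)\;\wto\;\cR(g)\,.
\end{equation}
It remains to treat $M=\sB^\circ_g\neq\cR(g)$ with $\sB^\circ\in\mathfrak{C}(\mu)$. Let $P_{n,N}$ be the projection onto $\cK_N(A,h_n)$, with $P_{n,0}:=0$.

We claim that every weak cluster point $Q$ of a sequence $(P_{n,N_n})_n$ satisfies $Q\geqslant P_M$ or $Q\leqslant P_M$. This is clear if $Q=0$, and in case (a) of Lemma \ref{lem:dichotomy}. In case (b), if $\sB^\circ\subset\sB$ then $Q\geqslant P_M$. Otherwise $\sB\subsetneq\sB^\circ$ by \eqref{eq:ordering}, and we show that $\ran Q\subset M$.

Let $F$ be as in (b). The functions $F+F^\#$ and $\ii(F-F^\#)$ also lie in $L^2(\mu)$ and have their difference quotients in $\sB$, so we may assume $F=F^\#$. If $F(A)g\in\sB_g$, there is nothing to prove. If not, $\sB+\C F$ belongs to $\mathfrak{C}(\mu)$, and by \eqref{eq:ordering} it is comparable with $\sB^\circ$. As no space lies strictly between $\sB$ and $\sB+\C F$, we get $F\in\sB^\circ$. The claim is proved.

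Fix an orthonormal basis $(\eta_j)_j$ of $\cR(g)$ and set $\alpha(Q):=\sum_j2^{-j}\langle\eta_j,Q\eta_j\rangle$. On positive contractions, $\alpha$ is weakly continuous and strictly increasing. By \eqref{eq:top}, for large $n$ there is $N_n\geqslant0$ with
\[
 \alpha(P_{n,N_n})\;<\;\alpha(P_M)\;\leqslant\;\alpha(P_{n,N_n+1})\,.
\]
Along a subsequence, these two projections converge weakly to some $Q_-$ and $Q_+$. The claim and the strict monotonicity of $\alpha$ force $Q_-\leqslant P_M\leqslant Q_+$. Now
\[
 Q_+-Q_-\;=\;(P_M-Q_-)\oplus(Q_+-P_M)\qquad\textrm{on }M\oplus M^\perp\,,
\]
and the left-hand side has rank at most one, being a weak limit of rank-one projections. So $Q_-=P_M$ or $Q_+=P_M$. In either case $M$ is a $\dw$-limit of finite-order Krylov subspaces of the vectors $h_n$. Lemma \ref{lem:freeze} and a diagonal argument conclude the proof of (ii).

(iii) Suppose that $\sB_g$ contains a solution $F(A)g$ to $Af=g$, with $F\in\sB$. The entire function $\Psi:=1-zF$ then vanishes $\mu$-almost everywhere, and $\Psi(0)=1$. For $w\notin\mathbb{R}$ we have $\Delta_w\Psi=-F-w\Delta_wF\in\sB$ and
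\[
 (\Delta_w\Psi)(A)g\;=\;-\Psi(w)\,(A-w)^{-1}g\,.
\]
Thus $(A-w)^{-1}g\in\sB_g$ outside the discrete zero set of $\Psi$, and by continuity for all $w\notin\mathbb{R}$. Hence $\sB_g=\cR(g)$. This proves the last statement, and again the argument works for every $g\neq0$.

Now apply (i) to a constant sequence equal to $g_n\neq0$. Since $\Kr{A,g_n}\subset\cR(g_n)$, it gives $\Kr{A,g_n}\in\mathscr{C}(A,g_n)$. By what we have just proved, Krylov solvability implies $\Kr{A,g_n}=\cR(g_n)$. These spaces lie in $\cR(g)$, and $\cR(g_n)\ni\phi(A)g_n\to\phi(A)g$ for every bounded Borel function $\phi$. Therefore they converge to $\cR(g)$.
\end{proof}

\begin{example}
Let $A$ be the multiplication by $t$ on $L^2(\mathbb{R})$, and let $g(t)=(t+\ii)^{-1}$. Then $\cR(g)=L^2(\mathbb{R})$, and $g$ is not even in the domain of $A$. Let $PW_a$ be the Paley--Wiener space of the functions whose Fourier transform is supported in $[-a,a]$. For $0\leqslant a<\infty$ the space $\C+(z+\ii)PW_a$ belongs to $\mathfrak{C}(\mu)$, and the corresponding subspace is
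\[
 M_a\;=\;\C g+PW_a\,.
\]
These subspaces increase continuously from $M_0=\C g$ to $M_\infty:=L^2(\mathbb{R})$, so by \eqref{eq:ordering} they exhaust the Krylov chain. The subspace limits of $\Kr{A,g_n}$, over all smooth approximations $g_n\to g$, are thus exactly the $M_a$ with $0\leqslant a\leqslant\infty$. The Krylov order is replaced here by a continuous parameter, the bandwidth.
\end{example}

\section{Conclusions and perspectives}\label{sec:concl}

For a bounded operator, the behaviour of the Krylov subspace under small perturbations can be read off the unperturbed pencil $(x,c)\mapsto(A-\lambda)x+cg$. Two things obstruct convergence to a given invariant subspace containing $g$: a single vector cannot generate a deficiency larger than one, and polynomials obey the maximum principle. Theorem \ref{thm:main} says that there is no other obstruction.

For a self-adjoint operator and a rough datum, the natural substitute for the Krylov subspace is a chain of subspaces. Regularisations within $\cR(g)$ can reach each of its members, and Krylov solvability of the regularised problems selects the largest one.

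Some questions are not covered by these results. In Theorem \ref{thm:main} the perturbations of $A$ are arbitrary operators of small norm. If $A$ is kept fixed, or the perturbation is confined to a Schatten class, admissibility remains necessary, but we have not determined which admissible subspaces occur. Theorem \ref{thm:chain} does not describe the limits that strictly contain $\cR(g)$, nor the limits that are not subspaces. Finally, Lemma \ref{lem:freeze} holds well beyond the self-adjoint case, and it would be interesting to know what replaces the Krylov chain for, say, maximal accretive operators.

\end{document}
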